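# Competitive routing with polynomial cost: uniqueness for grouped users and for series-parallel networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ users who split fixed demands over a shared network with link costs $a_lx^{p(l)}+b_l$. The Nash equilibrium is known to be unique on every network if the exponents are at most $(3N+1)/(N-1)$, and this bound is sharp. We prove uniqueness beyond it in two settings. In a general topology, $N$ can be replaced by the number $G$ of groups of users when $G\ge6$. A group consists of identical users, or of users with arbitrary demands who share a source, a destination and a series-parallel set of routes. On a series-parallel network with a common source and destination, the equilibrium is unique for any number of users if the exponents are at most 22. If all links have the same exponent, it is also unique for any exponent if there are at most 23 users. These numbers cannot both be replaced by infinity. Finally, for a common source and destination, a common exponent and $b_l=0$, the efficient equilibrium is the only one in any topology.

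**Keywords.** Networks; atomic splittable routing; uniqueness of equilibria; series-parallel networks.

# 1 Introduction

In competitive routing, finitely many users share a network, and each divides his traffic among routes so as to minimize his own cost. The users may be traffic sources in a communication network [9] or fleet operators on a road network [7]. The outcome is described by a Nash equilibrium, which is a definite prediction only if it is unique.

One line of work obtains uniqueness by restricting the costs. Altman, Başar, Jiménez and Shimkin [1, Theorem 1] proved it in a general topology for the Bureau of Public Roads (BPR) costs $a_lx^{p(l)}+b_l$ with $0<p(l)<(3N-1)/(N-1)$. Harks [5] recently found the exact curvature condition, $xf''(x)\le\frac{2(N+1)}{N-1}f'(x)$, which for BPR costs reads $p(l)\le(3N+1)/(N-1)$. He also showed that uniqueness fails beyond it on suitable acyclic networks. The exponent 4 customary in road traffic is therefore not covered for six or more users.

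A second line allows general convex costs and restricts the network or the users. Uniqueness holds for parallel links and for identical users [9], for nearly parallel networks [10], and for polymatroid strategy spaces [6]. On series-parallel networks, Bhaskar, Fleischer, Hoy and Huang [2] proved uniqueness for two users, but found multiple equilibria for three users and very steep costs. For arbitrary demands of three or more users on a general series-parallel network, the best condition on the costs that we know of is the topology-free one of [5].

We improve these conditions by using the fact that the flows of suitable users are ordered on every link. Theorem 1 replaces the number of users by a number of groups. It contains the uniqueness theorem of [1], and covers the quartic cost for any number of users in at most four groups. Theorem 2, our main result, concerns series-parallel networks with a common source and destination. For exponents in $[p_-,p_+]$ it gives uniqueness whenever

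$$\frac{N(p_++1)}{N+p_-}<e^{\pi}=23.14\ldots$$

On these networks the bound valid for all $N$ thus rises from 3 to 22. The proof does not use monotonicity of the marginal costs. It shows that a singular Jacobian would force a certain sequence of vectors to turn through a right angle, and then bounds the turning that the costs permit.

Section 2 describes the model. Section 3 treats general topologies. Section 4 treats series-parallel networks, and shows that $e^\pi$ cannot be replaced by infinity even for a common exponent. Section 5 proves that the efficient equilibrium found in [1] for toll-free costs is unique.

# 2 The model

The network is a finite directed graph with link set $L$. User $i\in\{1,\dots,N\}$ ships a demand $\Lambda^i>0$ from $s(i)$ to $d(i)$ within his *route network* $R^i\subseteq L$, a union of directed paths from $s(i)$ to $d(i)$. The model of [1] is the case in which all paths are allowed. Let $\lambda^i_l\ge0$ be his flow on link $l$, and let $\lambda_l=\sum_i\lambda^i_l$. His cost is $\sum_l\lambda^i_lf_l(\lambda_l)$.

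Each $f_l:[0,\infty)\to[0,\infty)$ is continuous, and is $C^2$ with $f_l'>0$ on $(0,\infty)$. We assume that its *local degree* satisfies

$$0<p_-\le p_l(x):=1+\frac{xf_l''(x)}{f_l'(x)}\le p_+<\infty\qquad(x>0).\tag{1}$$

A BPR cost with $a_l>0$ and $b_l\ge0$ has local degree $p(l)$. A nonconstant polynomial of degree at most $d$ with nonnegative coefficients has local degree in $[1,d]$.

Since $(\log xf_l')'\ge p_-/x$, we have $xf_l'(x)\to0$ as $x\to0$. Hence the marginal costs

$$K^i_l(\lambda)=f_l(\lambda_l)+\lambda^i_lf_l'(\lambda_l),$$

read as $f_l(0)$ when $\lambda_l=0$, are continuous. By (1), each user's cost is convex in his own flow. No user gains by sending flow around a cycle, so an equilibrium exists by [11, Theorem 1]. A feasible $\lambda$ is an equilibrium if and only if

$$\sum_lK^i_l(\lambda)(\lambda^i_l-\tilde\lambda^i_l)\le0\quad\text{for all $i$ and all feasible }\tilde\lambda^i.\tag{2}$$

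Fix a route network, numbers $\phi_l\geq 0$ and numbers $r_l>0$. The *balanced flow* $X(\Lambda;\phi,r)$ is the unique minimizer of $\sum_l(\phi_lu_l+r_lu_l^2/2)$ over the flows $u$ of value $\Lambda$. In an acyclic network it is characterized by using only shortest paths for the lengths $\phi_l+r_lu_l$. By (2), at an equilibrium

$$\lambda^i=X(\Lambda^i;\phi,r),\qquad\phi_l=f_l(\lambda_l),\quad r_l=f_l'(\lambda_l),\tag{3}$$

where we put $r_l=1$ on unused links.

A two-terminal network is *series-parallel* if it is built from single directed links by series and parallel compositions.

# 3 Uniqueness in a general topology

A *group* is a set of users with the same source, destination and route network, such that either their demands are equal or their route network is series-parallel. A single user is always a group. Route networks of different groups may overlap in any way. Define

$$p^*(2)=5,\qquad p^*(4)=4,\qquad p^*(G)=\frac{3G+1}{G-1}\quad(G\ge6).$$

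**Theorem 1** *Let $G\in\{2,4\}$ or $G\ge6$. If the users can be partitioned into at most $G$ groups and $p_+\le p^*(G)$, then the Nash equilibrium is unique.*

Taking one user per group recovers [1, Theorem 1] for every $N\geq2$. For $G\ge6$ the bound is sharp, by the examples of [5, Theorem 4] with $N=G$. We do not claim that $p^*(2)$ and $p^*(4)$ are sharp, and for $N\le5$ the bound of [5] can be larger.

We need a form of the nesting property of Bhaskar, Fleischer and Huang [3]. Write $|u|$ for the value of a flow, and $\kappa(u)$ for the shortest path length under $\phi_l+r_lu_l$.

**Lemma 1** *Let $u,w$ be balanced flows for the same $(\phi,r)$ in a series-parallel network, with $|u|>|w|$. Then $\kappa(u)>\kappa(w)$, and $u_l>w_l$ on every link of every path that is shortest for $w$. In particular $u\ge w$.*

**Proof:** We use induction, noting that restrictions of balanced flows to components are balanced. Single links and series compositions are immediate.

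In a parallel composition, some branch $a$ has $|u_a|>|w_a|$, so $\kappa(u)=\kappa(u_a)>\kappa(w_a)\ge\kappa(w)$. Let $b$ be any branch containing a shortest path for $w$. Then $\kappa(w_b)=\kappa(w)<\kappa(u)\le\kappa(u_b)$. By the induction hypothesis and the uniqueness of balanced flows, this forces $|u_b|>|w_b|$. The induction hypothesis in branch $b$ gives the claim on links. Finally, every link with $w_l>0$ lies on a shortest path for $w$. $\diamond$

**Proof of Theorem 1:** We use Rosen's weighted monotonicity [11], as in [1], but with unequal weights and only on ordered flows. Rank the users of each group by decreasing demand. By (3) and Lemma 1, at any equilibrium their flows are nonincreasing in the rank on every link. The same then holds on the segment joining two equilibria $\hat\lambda$ and $\lambda$.

For any weights $\rho_i>0$, (2) gives

$$\sum_l\sum_i\rho_i\big(K^i_l(\lambda)-K^i_l(\hat\lambda)\big)(\lambda^i_l-\hat\lambda^i_l)\le0.$$

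It suffices to choose the weights so that every link on which the equilibria differ contributes a positive amount.

Fix such a link, and put $u_i=\lambda^i_l-\hat\lambda^i_l$ and $v=\sum_iu_i$. At an interior point of the segment, let $x>0$ be the link flow and $s$ the vector of the users' shares of it. Put $\sigma=(p_l(x)-1)s$. The derivative of $\sum_i\rho_iu_iK^i_l$ along the segment is $f_l'(x)B$, where

$$B=\sum_i\rho_iu_i\big(u_i+(1+\sigma_i)v\big)=\sum_i\rho_i\Big(u_i+\frac{\gamma_iv}{2\rho_i}\Big)^2+\Big(1-\frac{\Phi(\sigma)}4\Big)v^2,\tag{4}$$

with $\gamma_i=\rho_i(1+\sigma_i)-1$ and $\Phi(\sigma)=\sum_i\gamma_i^2/\rho_i$. The function $\Phi$ is strictly convex.

Let $m=p^*(G)-1$, and let $e^{g,j}$ equal $1/j$ on the first $j$ users of group $g$ and zero elsewhere. Since the shares are ordered, $\sigma$ is a convex combination of points $\mu e^{g,j}$ with $\mu\in\{-1,m\}$.

Give the user of rank $k$ in each group the weight $\omega_k$, where $0<\omega_1\le\omega_2\le1=\omega_3=\omega_4=\cdots$. With $\bar\omega_j=(\omega_1+\dots+\omega_j)/j$,

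$$\Phi(\mu e^{g,j})\le\Phi_j(\mu):=\frac{\mu^2\bar\omega_j}{j}-2\mu(1-\bar\omega_j)+C,\qquad C=G\sum_k\frac{(1-\omega_k)^2}{\omega_k}.$$

In particular $\Phi_j(-1)\le2-\omega_1+C$. We choose the weights as follows.

*Case $G=2$.* Take $\omega_1=2/5$ and $\omega_2=4/5$, so that $C=1.9$. Then $\Phi_j(-1)\le3.5$ and $\Phi_1(4)=3.5$. For $j\ge2$, $\Phi_j(4)=9.6/j-12.8/j^2+1.9\le3.7$.

*Case $G=4$.* Take $\omega_1=1/2$ and $\omega_2=1$, so that $C=2$. Then $\Phi_j(-1)\le3.5$ and $\Phi_j(3)=6/j-4.5/j^2+2\le3.875$.

*Case $G\ge6$.* Take $\omega_1=\frac{G-1}{G+3}\ge\frac59$ and $\omega_2=1$, so that $C=\frac{16G}{(G-1)(G+3)}\le\frac{32}{15}$. Then $\Phi_j(-1)<4$, and substitution gives $\Phi_1(m)=4$. For $j\ge2$,

$$\frac{\Phi_1(m)-\Phi_j(m)}{m(1-1/j)}=m\Big(\omega_1-\frac{1-\omega_1}{j}\Big)-2(1-\omega_1)\ge\frac{2(G^2-6G+1)}{(G-1)(G+3)}>0.$$

Thus $\Phi(\sigma)\le4$, with equality possible only at the points $me^{g,1}$. Hence $B\ge0$. Suppose $B$ vanished on the whole open segment. Then $v\neq0$, and by continuity $\sigma$ would stay at one point $me^{g,1}$. A single user would carry all the flow on the link, and (4) would give $B=\omega_1(2+m)v^2>0$, a contradiction. So the link contributes a positive amount. $\diamond$

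# 4 Uniqueness in series-parallel networks

In this section all users have the same source, the same destination and the same series-parallel route network $L$. Their demands $\Lambda^1\ge\dots\ge\Lambda^N$ are arbitrary.

**Theorem 2** *The Nash equilibrium is unique if*

$$\frac{N(p_++1)}{N+p_-}<e^\pi.\tag{5}$$

The left side is less than $p_++1$, and is at most $N$ when $p_-=p_+$. This gives the following.

**Corollary 1** *On a series-parallel network with a common source and destination, the equilibrium is unique in each of these cases:*

*(i) $N$ is arbitrary, and each cost is a BPR cost with $0<p(l)\le22$ or a nonconstant polynomial of degree at most 22 with nonnegative coefficients;*

*(ii) $N\le23$, and the costs are $a_lx^p+b_l$ with an arbitrary common exponent $p>0$.*

The main step is a statement about projections. Give $\mathbb R^L$ the inner product $\langle u,w\rangle=\sum_lr_lu_lw_l$, with $r_l>0$. Call $q\in\mathbb R^N$ *admissible* if $q_i=1+\mu s_i$, where

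$$p_--1\le\mu\le p_+-1,\qquad s_1\ge\dots\ge s_N\ge0,\qquad\textstyle\sum_is_i=1.$$

**Lemma 2** *Assume (5) and $p_+\ge3$. Let $\Pi_1,\dots,\Pi_N$ be the orthogonal projections onto subspaces $C_1\supseteq\dots\supseteq C_N$. Let $Q_i=\operatorname{diag}(q_i(l))_{l\in L}$, where $q(l)$ is admissible for every $l$. Then*

$$\det\Big(I+\sum_i\Pi_iQ_i\Big)>0.$$

**Proof:** The admissible vectors form a connected set. It contains a vector with equal positive entries, and using that vector on every link makes the operator self-adjoint and positive definite. It therefore suffices to prove nonsingularity.

Suppose that $v+\sum_i\Pi_iQ_iv=0$ with $v\ne0$. Then $v\in C_1$. Put

$$\Pi_{N+1}=0,\qquad E_k=\Pi_k-\Pi_{k+1},\qquad D_k=I+Q_1+\dots+Q_k.$$

The $E_k$ are mutually orthogonal projections. Also $E_k\Pi_i$ equals $E_k$ for $i\le k$ and $0$ for $i>k$. Hence

$$E_kD_kv=0,\qquad k=1,\dots,N.\tag{6}$$

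Let $W_k$ be the range of $E_1+\dots+E_k$, and let $\theta_k$ be the angle between $D_kv$ and $W_k$. By (6), $\theta_1=\pi/2$, and $\theta_{k+1}$ is also the angle between $D_{k+1}v$ and $W_k$. The triangle inequality for angles gives $\theta_k\le\angle(D_kv,D_{k+1}v)+\theta_{k+1}$. Since $v\in W_N$, we also have $\theta_N\le\angle(D_Nv,v)$. Therefore

$$\frac\pi2\le\angle(v,D_Nv)+\sum_{k=1}^{N-1}\angle(D_kv,D_{k+1}v).\tag{7}$$

If $A$ is diagonal with entries in $[\alpha,\beta]\subset(0,\infty)$, then

$$\angle(u,Au)\le\tfrac12\log(\beta/\alpha).\tag{8}$$

This is a weak form of the Kantorovich inequality. To see it, follow the curve $A^tu/\|A^tu\|$, $0\le t\le1$, on the unit sphere. Its speed is a weighted standard deviation of the entries of $\log A$, which is at most half their range.

Now fix a link, and write $d_k=1+q_1+\dots+q_k$. We claim that

$$\frac1{k+p_+}\le\frac{q_{k+1}}{d_k}\le\frac1k\qquad(1\le k<N).$$

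If $\mu\ge0$, then $q_1\ge\dots\ge q_N\ge1$, so $kq_{k+1}\le d_k\le k+p_+$, and the claim follows. If $-1<\mu<0$, then $k\le d_k\le k+1$ and $k/(k+1)\le q_{k+1}\le1$. The claim then follows from $k/(k+1)^2\ge1/(k+3)$.

Thus the entries of $D_{k+1}D_k^{-1}$ lie in $\big[\frac{k+1+p_+}{k+p_+},\frac{k+1}k\big]$. Those of $D_N$ lie in $[N+p_-,N+p_+]$. By (7) and (8),

$$e^\pi\le\frac{N+p_+}{N+p_-}\prod_{k=1}^{N-1}\frac{(k+1)(k+p_+)}{k(k+1+p_+)}=\frac{N(p_++1)}{N+p_-},$$

contrary to (5). $\diamond$

**Proof of Theorem 2:** By Theorem 1 we may assume $p_+\ge3$. We count equilibria by Brouwer degree, an approach used for Cournot games in [8] and for the counterexamples in [5]. Some care is needed at ties and at unused links, where $f_l'$ may vanish or be infinite. Let $n$ be the number of users with the largest demand.

*Step 1: a fixed point problem.* For $\varepsilon>0$ and $x\in\mathbb R^L$, put $x^\varepsilon_l=\max(x_l,\varepsilon)$ and

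$$X^i(x)=X\big(\Lambda^i;f(x^\varepsilon),f'(x^\varepsilon)\big),\qquad F(x)=x-\sum_iX^i(x).$$

The minimizer of a strictly convex quadratic over a fixed polytope is locally Lipschitz in the coefficients, so $F$ is locally Lipschitz. Since the $X^i$ are bounded, $F$ has degree 1 on every large ball.

Let $\lambda$ be an equilibrium whose positive link totals all exceed $\varepsilon$. Passing from $f$ to the truncated data only raises the lengths of unused links, from $f_l(0)$ to $f_l(\varepsilon)$. So the total flow $x$ of $\lambda$ satisfies $X^i(x)=\lambda^i$ and $F(x)=0$. It is therefore enough to show that $F$ has only one zero for all small $\varepsilon$.

Conversely, take zeros $z$ of $F$ along a sequence $\varepsilon\to0$, and pass to a subsequence on which $X^i(z)\to\lambda^i$. Since $X^i_l(z)\le z_l^\varepsilon$ and $xf_l'(x)\to0$ at zero, the lengths $f_l(z_l^\varepsilon)+f_l'(z_l^\varepsilon)X^i_l(z)$ converge to $K^i_l(\lambda)$. Hence $\lambda$ is an equilibrium.

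If $n<N$, then by (3) and Lemma 1 every link on a shortest path of user $n+1$ at $\lambda$ has $\lambda^1_l>0$. Arguing by contradiction along such subsequences, we obtain for all small $\varepsilon$:

$(*)$ *At a zero $z$ of $F$, no link with $z_l\le\varepsilon$ lies on a shortest path of user $n+1$.*

Fix such an $\varepsilon$. If $n=N$, then $(*)$ is vacuous and we put $L_{n+1}=\emptyset$ below.

*Step 2: the smooth pieces of $F$.* The *pattern* of $x$ is $P=(L_1,\dots,L_N;L^0)$, where $L_i$ is the support of $X^i(x)$ and $L^0=\{l:x_l\le\varepsilon\}$. By Lemma 1,

$$L_1=\dots=L_n\supseteq L_{n+1}\supseteq\dots\supseteq L_N.$$

For a fixed pattern $P$, define $X^i_P$ and $F_P$ as before, with two changes. Evaluate the costs at $\varepsilon$ on $L^0$ and at $x_l$ elsewhere. Minimize over all real vectors supported on $L_i$ that satisfy user $i$'s conservation equations. These maps are $C^1$ where $x_l>0$ for $l\notin L^0$, and they agree with $X^i$ and $F$ at points with pattern $P$.

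Let $z$ be a zero of $F$, and let $P$ be the pattern of points arbitrarily close to $z$ (possibly of $z$ alone). By continuity, $X^i_P(z)=X^i(z)$ and $F_P(z)=0$. By $(*)$ and the continuity of the lengths, $L^0\cap L_{n+1}=\emptyset$.

Put $r_l=f_l'(z^\varepsilon_l)$, and let $C_i$ be the space of signed circulations supported on $L_i$. The vector of user $i$'s lengths has zero ordinary scalar product with every element of $C_i$. Differentiating this condition gives $DX^i_P(z)=-\Pi_iQ_i$, and so

$$DF_P(z)=I+\sum_i\Pi_iQ_i,\qquad q_i(l)=\begin{cases}1+(p_l(z_l)-1)X^i_l(z)/z_l,&l\notin L^0,\\0,&l\in L^0.\end{cases}\tag{9}$$

For $l\notin L^0$ the vector $q(l)$ is admissible, by Lemma 1 and $\sum_iX^i(z)=z$.

*Step 3: $\det DF_P(z)>0$.* Let $c=1+(p_+-1)/N$. For $\tau\in[0,1]$, replace the zero entries in (9) by $\tau c$. At $\tau=1$ the determinant is positive by Lemma 2, so it suffices to show that it vanishes for no $\tau$.

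Let $v$ be in the kernel, and put $u^i=-\Pi_iQ_iv$. Then

$$u^i\in C_i,\qquad\sum_iu^i=v,\qquad\sum_lr_l\big(u^i_l+q_i(l)v_l\big)w_l=0\quad\text{for all }w\in C_i,\tag{10}$$

and conversely (10) implies that $v$ is in the kernel. We have $u^1=\dots=u^n$, because these users have the same $\Pi_i$ and $Q_i$.

A link $l\in L^0$ does not enter the last equation of (10) for $i>n$. For $i\le n$ it has $u^i_l=v_l/n$, and contributes $r_l(1/n+\tau c)v_lw_l$. Thus (10) remains true if $\tau$ is replaced by 1 and, on $L^0$, $r_l$ is multiplied by $(1/n+\tau c)/(1/n+c)$. Lemma 2, applied with this new inner product, gives $v=0$.

*Step 4: counting.* In a small ball $U$ around $z$, only the finitely many patterns considered in Step 2 occur. By Step 3, $z$ is an isolated zero of each $F_P$, and hence of $F$. Also $DF=DF_P$ almost everywhere on the set where $F=F_P$. So $\det DF>0$ almost everywhere in $U$, if $U$ is small enough.

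For a Lipschitz map with $0\notin F(\partial U)$,

$$\deg(F,U,0)=\int_U\psi(F(x))\det DF(x)\,dx,$$

where $\psi$ is any continuous function of integral 1 supported sufficiently close to 0 (see [4]). Taking $\psi\ge0$ with $\psi(0)>0$ shows that every zero has local degree at least 1. The local degrees add up to 1, so there is exactly one zero. $\diamond$

Corollary 1 restricts either the degree or the number of users. One such restriction is necessary, even for a common exponent.

**Theorem 3** *There are a series-parallel network with ten links and a constant $c_0$ with the following property. For all $N\ge c_0$ and $p\ge c_0$, there are demands and costs $a_lx^p+b_l$ with $a_l,b_l>0$ for which $N$ users with a common source and destination have at least two equilibria.*

The proof is in the appendix.

# 5 Efficient Nash equilibria

We return to a general topology, with a common source, destination and route network. Let $f_l(x)=a_lx^p$, and let $\bar\lambda$ be the unique total flow minimizing $\sum_la_l\lambda_l^{p+1}$. Put $\beta_i=\Lambda^i/\sum_j\Lambda^j$. It was shown in [1, Theorem 2] that $\lambda^i=\beta_i\bar\lambda$ is an equilibrium.

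**Theorem 4** *In this setting, for every $N$ and every $p>0$, there is no other equilibrium.*

**Proof:** Let $(\lambda^i)$ be an equilibrium with total flow $\lambda$. On the links with $\lambda_l>0$, use the inner product with weights $a_l\lambda_l^{p-1}$. Put $\delta^i=\lambda^i-\beta_i\lambda$. Applying (2) with $\tilde\lambda^i=\beta_i\lambda$ gives

$$(1+p\beta_i)\langle\lambda,\delta^i\rangle+p\|\delta^i\|^2\le0.$$

Divide by $1+p\beta_i$ and sum over $i$. Since $\sum_i\delta^i=0$, every $\delta^i$ vanishes. Then $K^i_l=(1+p\beta_i)a_l\lambda_l^p$ on all links, and (2) is the optimality condition that characterizes $\bar\lambda$. $\diamond$

# 6 Conclusion

The ordering of the users' flows gives uniqueness beyond the sharp topology-free threshold. In a general topology the bound depends on the number of groups. On series-parallel networks with a common source, destination and exponent $p$, uniqueness holds when $\min(N,p)\le22$, and can fail when $\min(N,p)$ is large. We have not determined the best constant in (5), and have not estimated $c_0$.

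# 7 Appendix

We prove Theorem 3. As in [5], we construct an equilibrium of index $-1$. We use the map $F$, the limit argument of Step 1 and formula (9), none of which depends on (5).

*Reduction.* Suppose an equilibrium uses every link, each user's shortest paths lie within his support, and the matrix (9) has negative determinant. In a small open ball $U$ around its total flow, $F$ is smooth and independent of small $\varepsilon$, and $\deg(F,U,0)=-1$. This degree is unchanged if we add any number of users whose total demand is small enough.

The total degree is 1, so $F$ has a zero in $U$ and a zero outside $U$. The first is an equilibrium. As $\varepsilon\to0$, the second accumulates at an equilibrium with total flow outside $U$. It therefore suffices to construct such an equilibrium for one $N$ and all large $p$.

*The equilibrium.* The network has three stages $h=1,2,3$ in series, each consisting of three parallel links $(h,k)$, $k=1,2,3$. A further link 0 joins the source directly to the destination.

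The parameters are positive probability vectors $\alpha_1,\alpha_2,\alpha_3\in\mathbb R^3$, a positive vector $y\in\mathbb R^3$, small numbers $\eta,r_0>0$, and a large integer $M$. Put

$$c_{hk}=\frac1{r_{hk}}=\frac{\eta^k}{\alpha_{k,h}},\qquad Y_{ht}=\sum_{k\ge t}c_{hk},\qquad\phi_{hk}=1+M^{-k-1/2},\qquad\phi_0=1.$$

Class $t\in\{1,2,3\}$ has $M^t$ users. Each sends a balanced flow of value $y_tM^{-t}$ through every stage. Its flow on $(h,k)$ is $c_{hk}(\kappa_{ht}-\phi_{hk})^+$, where

$$\kappa_{ht}=1+M^{-t}\big(y_t/Y_{ht}+o(1)\big)\qquad(M\to\infty).$$

For large $M$, class $t$ uses exactly the links with $k\ge t$, and the others are strictly longer. Its total flow on such a link tends to $y_tc_{hk}/Y_{ht}$.

Each user of class $t$ also sends $(\sum_h\kappa_{ht}-1)/r_0>0$ on link 0, and we define his demand to be the resulting total. His whole flow is then balanced. The choice

$$a_l=\frac{r_l}{p\lambda_l^{p-1}},\qquad b_l=\phi_l-\frac{r_l\lambda_l}p$$

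gives $f_l(\lambda_l)=\phi_l$ and $f_l'(\lambda_l)=r_l$, with $b_l>0$ for large $p$. These flows thus form an equilibrium with the required supports.

*The determinant.* Index the circulation spaces by classes. Let $E_t$ project onto $C_t\ominus C_{t+1}$, where $C_0=\mathbb R^L$ and $C_4=\{0\}$. Let $N_t$ be the number of users in classes $1,\dots,t$, and let $T_t$ be the diagonal matrix of their combined shares. The matrix (9) equals

$$E_0+\sum_{t=1}^3E_t\big((1+N_t)I+(p-1)T_t\big).$$

Divide by $p$ on the ranges of $E_1,E_2,E_3$ and let $p\to\infty$. It suffices to obtain $\det A<0$, where $A=E_0+\sum_{t\geq1}E_tT_t$. The operator $A$ preserves $C_1$ and is the identity modulo $C_1$, so we may restrict it to $C_1$.

For $t=1,2$, the range of $E_t$ consists of the vectors $w$ with

$$w_{hk}=c_{hk}g_h\ \ (k>t),\qquad w_{ht}=\gamma-Y_{h,t+1}g_h,\qquad w_{hk}=0\ \ (k<t),\qquad w_0=-\gamma,$$

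where $\sum_hg_h=-r_0\gamma$. The range of $E_3$ is given by $w_{h3}=\gamma=-w_0$, with the other entries zero. Since $T_t(h,t)=1$, for $w$ in the range of $E_t$ we have

$$\langle w,Av\rangle=\gamma\sum_hr_{ht}v_{ht}+\sum_hg_h\sum_{k>t}\Big(T_t(h,k)v_{hk}-\frac{c_{hk}}{c_{ht}}v_{ht}\Big)+O(r_0),\tag{11}$$

where the second term is absent for $t=3$.

Choose bases of these ranges by fixing $\gamma$ and the component of $g$ orthogonal to $\mathbf 1=(1,1,1)$. This gives seven linear forms (11) in the nine variables $v_{hk}$. Two more forms define $C_1$, by requiring $\sum_kv_{hk}$ to be independent of $h$. The determinant of all nine is $\det A$ times a nonzero factor that does not depend on $y$. It is therefore enough to find two values of $y$ at which this determinant has opposite signs, the other parameters being the same.

Write $v_{hk}=y_k\xi_{k,h}$, with $\xi_k\in\mathbb R^3$. Let $r_0\to0$ and $M\to\infty$. Then for $k>t$,

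$$T_t(h,k)\to\frac{\sum_{j\le t}y_j/Y_{hj}}{\sum_{j\le k}y_j/Y_{hj}}=\eta^{k-t}\,\frac{y_t\alpha_{t,h}}{y_k\alpha_{k,h}}\,\big(1+O(\eta)\big).$$

Divide the $\gamma$-forms by $\eta^{-t}y_t$ and the $g$-forms by $\eta y_t$, and let $\eta\to0$. With products and quotients of vectors taken coordinatewise, the nine forms converge to those of the system

$$\alpha_t\cdot\xi_t=0\ \ (t=1,2,3),\qquad\frac{\alpha_t}{\alpha_{t+1}}(\xi_{t+1}-\xi_t)\in\mathbb R\mathbf 1\ \ (t=1,2),\qquad\sum_ky_k\xi_k\in\mathbb R\mathbf 1.$$

The first seven equations do not involve $y$. Their solutions are parametrized by the class $[\xi_3]\in\mathbb R^3/\mathbb R\mathbf 1$, and satisfy $[\xi_t]=S_t[\xi_{t+1}]$, where

$$S_t[\xi]=[\xi]+(\psi_t\cdot\xi)[u_t],\qquad\psi_t=\alpha_{t+1}-\alpha_t,\qquad u_t=\alpha_{t+1}/\alpha_t.$$

The limiting determinant is thus a nonzero constant times the $2\times2$ determinant

$$\Delta(y)=\det(y_3I+y_2S_2+y_1S_1S_2).$$

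*A change of sign.* Take

$$\alpha_3=(\tfrac13,\tfrac13,\tfrac13),\qquad\alpha_2=(\delta,\tfrac14,\tfrac34-\delta),\qquad\alpha_1=(\tfrac14,\delta,\tfrac34-\delta).$$

As $\delta\to0$, up to bounded terms,

$$\psi_1\cdot u_1=\frac1{16\delta},\qquad\psi_2\cdot u_2=\frac1{9\delta},\qquad\psi_1\cdot u_2=-\frac1{12\delta},\qquad\psi_2\cdot u_1=\frac1{48\delta}.$$

Hence $\det(S_1S_2)=(1+\psi_1\cdot u_1)(1+\psi_2\cdot u_2)=O(\delta^{-2})$, and

$$\operatorname{tr}(S_1S_2)=2+\psi_1\cdot u_1+\psi_2\cdot u_2+(\psi_1\cdot u_2)(\psi_2\cdot u_1)=-\frac1{576\delta^2}+O(\delta^{-1}).$$

It follows that $\Delta(\delta,0,1)=-1/(576\delta)+O(1)<0$ for small $\delta$, whereas $\Delta(0,0,1)=1$.

Fix such a $\delta$, and two positive vectors $y$ near these points at which $\Delta$ has opposite signs. The signs remain opposite if we next fix $\eta$ small enough, and then $r_0$ small enough and $M$ large enough. For one of the two vectors, $\det A<0$. This gives the required equilibrium for $N=M+M^2+M^3$ and all large $p$. $\diamond$
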